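# How Soon Can the First Bars Appear? Tight Bounds for Partial Results with Ordering Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. showed how to sample a table so that the $k$ bars of a chart are correctly ordered with probability $1-\delta$, and proposed releasing bars one at a time. We determine how early bars can be released, for bounded values sampled with replacement. Our benchmark is an *informed* algorithm: it knows the multiset of averages, works on 0/1 data with those averages, and only has to produce $t$ ordered bars.

We give one algorithm that, for all $t$ and $s\le t-2$ at once, displays $t-s$ bars at an expected cost of $O\big(\frac{t-s}{s+1}\log\frac k\delta\big)$ times the benchmark, apart from an iterated-logarithm term. We prove that this ratio is optimal for $1/k\le\delta\le1/20$, both when $t\le k^{1/8}$ and when $4s+2\le t\le k^{0.99}$. In these ranges, keeping up with the benchmark costs a factor $\Theta(t\log k)$, while trailing it by a tenth of the bars costs $\Theta(\log k)$. The release rule of Kim et al. has an unbounded ratio.

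## 1. Introduction

An analyst who asks for a chart with thousands of bars does not need all of them at once. Consider the query

> `Q: SELECT STORE, AVG(RATING) FROM REVIEWS GROUP BY STORE`

Kim, Blais, Parameswaran, Indyk, Madden and Rubinfeld [1] answer such queries by sampling, and guarantee that the bars are ordered like the true averages. Their algorithm, IFocus, samples each group until its confidence interval separates from the others. For the complete chart this is optimal up to logarithmic factors, but one close pair can make the wait long.

They therefore also pose the *partial results* problem [1, §6.2.2]: release bars one at a time, keeping the released bars correctly ordered. Their solution releases a bar when IFocus stops sampling its group. We ask how much sooner bars can appear.

To see the difficulty, suppose that the stores fall into bands of nearly identical ratings. One bar per band is cheap. Each further bar needs a store that differs from the rest of its band. We must decide which band to search. We must also decide whether to look for a rare store with a large deviation or a common store with a small one. Bands may contain smaller bands, so these decisions recur at every scale. An algorithm that knew the histogram of the averages would know all the answers.

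Let $\mathrm{OPT}_t$ be the number of samples such an informed algorithm needs for $t$ bars, on 0/1 data with the given averages. We prove three results, for sampling with replacement.

1. *A lower bound for every table.* We bound $\mathrm{OPT}_t$ from below in terms of the averages (Theorem 3.3). It follows that no algorithm attains the cost stated in [1] for the first few bars.
2. *An algorithm for all times.* Our algorithm, Prospect, knows neither $t$ nor the lag $s$. Its expected cost for displaying $t-s\geq 2$ bars is
$$O\Big(\frac{t-s}{s+1}\,\mathrm{OPT}_t\,\Big(\log\frac k\delta+\log\log(\mathrm{OPT}_t+3)\Big)\Big)$$
(Theorem 3.2).
3. *A matching lower bound on the ratio.* Let $1/k\le\delta\le1/20$, and let $t\le k^{1/8}$ or $4s+2\le t\le k^{0.99}$. Then every algorithm loses a factor $\Omega\big(\frac{t-s}{s+1}\log k\big)$ on some table (Theorem 3.4). This holds even if the informed algorithm must be correct on all tables.

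## 2. Formal Problem Description

### 2.1 Visualization Setting

**Setting:** A table has $k\ge2$ groups with values in $[0,1]$. At unit cost we may draw an independent sample from any group. This is the with-replacement model of [1, §3.6].

**Notation:** Group $i$ has average $\mu_i$, and $\tau_{ij}=|\mu_i-\mu_j|$. In all bounds on cost we assume $\mu_i\in[1/4,3/4]$, which can be arranged by rescaling the values. A *0/1 table* has only the values 0 and 1. We assume $0<\delta\le1/20$. The letter $C$ denotes absolute constants, which may differ between occurrences.

### 2.2 Query Processing

**Partial Results:** At any time an algorithm may *display* a group $i$ of its choice, with a real height $\nu_i$. A displayed bar is never changed or withdrawn.

**Correct Ordering Property:** An algorithm is *valid* if, on every table, the following holds with probability at least $1-\delta$: all displayed groups with $\mu_i>\mu_j$ have $\nu_i>\nu_j$. This is the guarantee of [1, §6.2.2]. It also restricts ties.

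**Lemma 1.** *On a 0/1 table with averages in $(0,1)$, a valid algorithm displays a tied or misordered pair with probability at most $2\delta$.*

*Proof.* Consider the two tables with averages $\mu_i+i\zeta$ and $\mu_i-i\zeta$. For small $\zeta>0$ they keep all strict inequalities and break ties in opposite ways. So displaying a tied or misordered pair is an error on at least one of them. The law of the first $T$ samples is continuous in $\zeta$. Let $\zeta\to0$ and then $T\to\infty$. ∎

### 2.3 Characterizing Performance

**Sample Complexity:** Let $T_n$ be the number of samples taken before the $n$th bar is displayed, or $\infty$ if it never is.

**Benchmark:** An *informed algorithm* knows $t$ and the multiset of averages. It runs on the 0/1 table with these averages, with the groups labeled in uniformly random order, and outputs a list of $t$ labels. It *succeeds* if the averages along the list are strictly increasing. We define $\mathrm{OPT}_t$ as the infimum of the expected cost over informed algorithms that succeed with probability at least $3/4$.

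By Lemma 1, every valid algorithm has $\mathrm E\,T_t\ge \mathrm{OPT}_t$ on the randomly labeled 0/1 table. As in [1], the benchmark depends only on the averages.

### 2.4 Formal Problem

**Problem 1 (AVG-Order-Partial-Ratio).** *For $0\le s\le t-2$, determine*
$$\mathcal R(k,t,s)=\inf_{\text{valid algorithms}}\ \ \sup_{\text{tables with }\mathrm{OPT}_t\le 2^k}\ \frac{\mathrm E\,T_{t-s}}{\mathrm{OPT}_t}.$$

The restriction $\mathrm{OPT}_t\le2^k$ serves only to absorb the iterated logarithm into $\log k$.

## 3. The Algorithm and Its Analysis

We describe Prospect in Section 3.1, prove it valid in Section 3.2, and bound its cost in Section 3.3. The lower bounds are in Section 3.4.

### 3.1 The Prospect Algorithm

Prospect draws a random group and examines it at finer and finer scales, until the group separates from all displayed bars. To reach each scale the group must pass a *gate* near its average. A gate admits a limited number of attempts, and each displayed bar raises the limits of the gates near it. Unproductive regions are thus abandoned, while productive regions pay for their own exploration.

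**Levels:** Let $\varepsilon_\ell=2^{-\ell}$. A *level-$\ell$ batch* consists of $128\cdot4^\ell$ fresh samples from one group. By Hoeffding's inequality, the mean $\hat\mu$ of $h$ such batches from group $i$ satisfies, for $x>0$,
$$\Pr\big[|\hat\mu-\mu_i|\ge x\varepsilon_\ell/16\big]\le2e^{-hx^2}.\tag{1}$$

**Anchors:** The algorithm runs in phases $m=1,2,\dots$, and $D$ is the set of displayed groups. In each phase, every $j\in D$ gets a fresh estimate $a_j$ of its average, called its *anchor*.

**Gates:** The gates of level $\ell$ are the midpoints of the $2^\ell$ dyadic intervals of length $\varepsilon_\ell$ in $[0,1]$. For a gate $u$ of level $\ell\le m$, put
$$z(y,u)=1+\frac{|y-u|}{\varepsilon_\ell},\qquad q_u=2\cdot4^{m-\ell},\qquad G_u=1+\sum_{j\in D}z(a_j,u)^{-2}.$$
A counter $A_u$ records how often $u$ has been passed in the current phase. The gate is *shut* while $A_u\ge q_uG_u$.

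```
Algorithm 1: Prospect
  display group 1; D ← {1}
  for m = 1, 2, ..., until all groups are displayed:
    Λ ← ⌈8 ln(km/δ)⌉; K ← 8kΛ; all counters A_u ← 0
    for each j in D: a_j ← mean of Λ level-m batches from j
    repeat K times (each repetition is a "trial"):
      pick i uniformly from {1,...,k}; if i is in D, end the trial
      for ℓ = 0, ..., m:
        u ← level-ℓ gate nearest the mean of 4^ℓ fresh samples from i
            (level 0 has one gate, so no sample is taken there)
        if u is shut, end the trial
        A_u ← A_u + 1
        if Test(i,ℓ) accepts:
          display i and add it to D
          a_i ← mean of Λ level-m batches from i; end the trial

Algorithm 2: Test(i,ℓ)
  repeat:
    draw a level-ℓ batch from i
    if the mean of this call's batches is within ε_ℓ/2 of an anchor, reject
  until a coin with heads probability 1/Λ shows heads
  y ← mean of Λ fresh level-ℓ batches from i      (the "final check")
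  accept if y is at distance at least ε_ℓ/4 from every anchor; else reject
```

An accepted group is given a height above bar $j$ if $y>a_j$, and below bar $j$ otherwise. If these requirements conflict, any unused height is taken.

### 3.2 Proof of Correctness

> **Theorem 3.1 (Correct Ordering).** *Prospect is valid.*

*Proof.* Call an anchor or a final check *accurate* if its error is less than $\varepsilon_\ell/16$, where $\ell$ is the level of its batches. Phase $m$ has at most $k+K(m+1)\le17km\Lambda$ such estimates. By (1), the probability that one of them is inaccurate is at most
$$34km\Lambda e^{-\Lambda}\le34km\,e^{-\Lambda/2}\le\frac{34\delta^4}{(km)^3}\le\frac{\delta}{2m^2}.$$
These bounds sum to less than $\delta$. If all the estimates are accurate, then $|y-a_j|\ge\varepsilon_\ell/4$ implies that $\mu_i-\mu_j$ has the sign of $y-a_j$. So every bar is inserted correctly. ∎

### 3.3 Sample Complexity of Prospect

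> **Theorem 3.2 (Sample Complexity).** *On every table with averages in $[1/4,3/4]$, and for all $0\le s\le t-2$ with $\mathrm{OPT}_t<\infty$, Prospect satisfies*
> $$\mathrm E\,T_{t-s}\le C\,\frac{t-s}{s+1}\,\mathrm{OPT}_t\,\Big(\log\frac k\delta+\log\log(\mathrm{OPT}_t+3)\Big).$$

The proof has three steps.

- **Step 1:** A phase costs $O(4^m\Lambda)$ samples per displayed bar.
- **Step 2:** A gate is unlikely to shut while it is productive.
- **Step 3:** Phase $m$ ends, in expectation, about $\mathrm{OPT}_t/4^m$ bars short of $t$ at worst.

Throughout, we fix a phase $m$ and condition on an arbitrary history before it. We do not assume that earlier estimates were accurate.

Let $p_{iu}$ be the probability that group $i$ is sent to gate $u$ when it is routed at the level of $u$. Let $z_{iu}=z(\mu_i,u)$. Hoeffding's inequality gives $p_{iu}\le2\exp(-2(z_{iu}-3/2)_+^2)$. For each integer $r\ge1$, at most two gates of a level have $z(y,u)\in[r,r+1)$. Summing over the gates of any one level therefore gives
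$$\sum_u z(y,u)^{-2}\le4,\qquad\sum_u p_{iu}z_{iu}^5\le C.\tag{2}$$

**Step 1:** The coin in Test ensures that long calls can be charged to acceptances.

**Lemma 2.** *Fix the anchors. Let $d$ be the distance from $\mu_i$ to the nearest anchor, and let $\phi$ be the probability that Test$(i,\ell)$ accepts. The call uses $O(1+\Lambda\phi)$ batches in expectation. If $d\ge\varepsilon_\ell$, then $\phi\ge1/2$.*

*Proof.* Let $J$ be the number of coin tosses. The final check is reached with probability $\mathrm EJ/\Lambda$, so the expected number of batches is at most $1+2\,\mathrm EJ$.

If $d\ge3\varepsilon_\ell/8$, an accurate final check accepts, so $\mathrm EJ\le2\Lambda\phi$. If $d<3\varepsilon_\ell/8$, the $h$th toss occurs only when the mean of $h$ batches errs by more than $\varepsilon_\ell/8$. Then (1) gives $\mathrm EJ\le\sum_{h\ge1}2e^{-4h}<1$.

Finally, if $d\ge\varepsilon_\ell$, the call rejects with probability at most $\sum_{h\ge1}2e^{-64h}+2e^{-\Lambda}<1/2$. ∎

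**Lemma 3.** *Suppose phase $m$ starts with $|D|<n$. The expected number of samples it takes until $|D|=n$, or until it ends, is $O(n4^m\Lambda)$.*

*Proof.* Count only the trials that begin with $|D|<n$. They involve at most $n$ anchors and at most $n$ acceptances. Let $V_\ell$ be the expected number of these trials that pass a gate of level $\ell$. By Lemma 2, the expected cost of anchors, routing and tests is
$$O\Big(n4^m\Lambda+\sum_{\ell=0}^m4^\ell V_\ell\Big).$$

We always have $A_u\le q_uG_u+1$. By (2), any set of at most $9n$ gates of level $\ell$ is therefore passed at most $44n4^{m-\ell}$ times. In particular, $V_0\le44n4^m$.

A trial that passes a gate of level $\ell+1$ is of one of three kinds.

- Its group is at distance at least $\varepsilon_\ell$ from all current anchors. Each level-$\ell$ test of such a group accepts with probability at least $1/2$. So there are at most $2n$ such trials in expectation.
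- Its group is within $\varepsilon_\ell$ of an anchor, but the gate is more than $4\varepsilon_{\ell+1}$ from that anchor. Then the routing mean errs by more than $\frac32\varepsilon_{\ell+1}$, which has probability at most $2e^{-4.5}<1/8$.
- The gate is within $4\varepsilon_{\ell+1}$ of an anchor. There are at most $9n$ such gates.

Thus $V_{\ell+1}\le2n+V_\ell/8+44n4^{m-\ell-1}$. By induction, $4^\ell V_\ell\le92n4^m$ for all $\ell\le m$.

Also $V_\ell\le K$, so the levels with $K4^\ell\le4^m$ contribute at most $2\cdot4^m$ to the sum. Only $O(\log K)=O(\Lambda)$ other levels exist. ∎

**Step 2:** Fix a gate $u$, and let $\lambda_u=\sum_jp_{ju}$. Each trial passes $u$ with conditional probability at most $\lambda_u/k$.

Let $M_u(r)/k$ be the expected increase of $G_u$ in trial $r$, given the history before that trial. Let $\theta_u$ be the first trial after which $u$ is shut. Define $M_u=\min_{r\le\theta_u}M_u(r)$, with $M_u=0$ if $u$ is never shut between trials or at the end of the phase.

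**Lemma 4.** $\mathrm E\,M_u\le10\lambda_u/q_u$.

*Proof.* Drop the subscript $u$. If $\lambda=0$ the gate never shuts, so assume $\lambda>0$. Fix $y\ge2$, and let $Y_r$ be the value of $y^{2(A/q-G)}$ after trial $r$. Then $Y_0\le y^{-2}$, and $Y_r\ge1$ if the gate is shut.

In one trial, $A$ grows by some $A'\in\{0,1\}$ and $G$ grows by some $G'\in[0,1]$. Since $q\ge2$,
$$\frac{Y_r}{Y_{r-1}}\le y^{-2G'}+(y^{2/q}-1)A'\le1-\frac34G'+\frac{2y}qA'.$$
The right side has conditional expectation at most 1 whenever $M(r)\ge4y\lambda/q$.

Stop just before the first trial at which this condition fails. The stopped process is a nonnegative supermartingale, and it reaches 1 if $M\ge4y\lambda/q$. Hence $\Pr[M\ge4y\lambda/q]\le y^{-2}$. Integrating over $y$ gives $\mathrm EM\le(4\lambda/q)(2+\frac12)$. ∎

**Step 3:** The next lemma is all we need to know about informed algorithms. We prove it in Section 3.4. Informally, $g_i(\varepsilon)$ is the probability that the informed algorithm examines group $i$ down to scale $\varepsilon$.

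**Lemma 5.** *Suppose an informed algorithm for $t$ bars has expected cost $B<\infty$ and succeeds with probability at least $3/4$. Then there are nondecreasing functions $g_i:[0,\infty)\to[0,1]$, with $g_i(0)=0$, such that:*

- *(a) $\sum_i\sum_{\ell\in\mathbb Z}4^\ell g_i(2^{-\ell})\le CB$;*
- *(b) $g_i(\varepsilon)\le Cg_j(2\varepsilon)$ whenever $\tau_{ij}\le\varepsilon$;*
- *(c) $t-|Z|\le8\sum_ig_i(\operatorname{dist}(\mu_i,Z))$ for every finite nonempty $Z\subset\mathbb R$.*

**Lemma 6.** *With $B$ as in Lemma 5, at the end of phase $m$ we have*
$$\mathrm E\,(t-|D|)_+\le CB4^{-m}+24ke^{-\Lambda}.$$

*Proof.* Call an undisplayed group $i$ *reachable* at the start of a trial if some level $\ell\le m$ satisfies two conditions:

- $\mu_i$ is at distance at least $\varepsilon_\ell$ from all current anchors;
- the currently shut gates $u$ of level at most $\ell$ have $\sum_u p_{iu}\le1/2$.

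Imagine the trial's randomness drawn in advance for all levels. A reachable group is picked with probability $1/k$. Three further independent events each have probability at least $1/2$: its route up to level $\ell$ avoids the shut gates, its level-$\ell$ test would accept, and its anchor would be accurate. So with probability at least $1/(8k)$ it is displayed, at level $\ell$ or earlier, with an accurate anchor. Such an anchor adds at least $z_{iu}^{-2}/4$ to each $G_u$. Therefore
$$M_u(r)\ge\frac1{32}\sum_{i\text{ reachable at trial }r}z_{iu}^{-2}.\tag{3}$$

Let $Z$ be the set of anchors at the end of the phase, and let $d_i=\operatorname{dist}(\mu_i,Z)$. Lemma 5(c) holds for every $Z$, so $(t-|D|)_+\le8\sum_ig_i(d_i)$. We split this sum into four classes of groups.

1. Groups with $d_i<\varepsilon_m$ contribute at most $CB4^{-m}$, by Lemma 5(a).
2. Displayed groups with $d_i\ge\varepsilon_m$ have inaccurate anchors. Their expected number is at most $2ke^{-\Lambda}$.
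3. Groups that are reachable at every trial but never displayed have expected number at most $k(1-\frac1{8k})^K\le ke^{-\Lambda}$.
4. We call the remaining groups *blocked*.

It remains to show that the blocked groups contribute $O(B4^{-m})$ in expectation.

For a blocked group $i$, let $\ell_i\le m$ be the least level with $\varepsilon_{\ell_i}\le d_i$. Then $d_i\le2\varepsilon_{\ell_i}$. Consider the first trial at which $i$ is not reachable. Say that $u$ *blocks* $i$ if $u$ has level at most $\ell_i$ and is shut at the start of that trial. The first condition for reachability holds at level $\ell_i$ throughout the phase, so
$$\sum_{u\text{ blocks }i}p_{iu}>\frac12.$$
If $u$ blocks $i$, then $i$ is reachable at every trial $r\le\theta_u$. By (3),
$$\sum_{i:\ u\text{ blocks }i}z_{iu}^{-2}\le32M_u.$$

For a gate $u$ of level $\ell$, define the deterministic number $\gamma_u=\max_ip_{iu}z_{iu}^2g_i(2\varepsilon_\ell)$. The last two displays give
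$$\sum_{i\text{ blocked}}g_i(d_i)\le2\sum_u\ \sum_{i:\ u\text{ blocks }i}p_{iu}\,g_i(d_i)\le64\sum_u\gamma_uM_u.$$
By Lemma 4, the expectation of this quantity is at most
$$320\cdot4^{-m}\sum_{\ell=0}^m4^\ell\sum_{u\text{ of level }\ell}\ \sum_jp_{ju}\gamma_u.\tag{4}$$

To bound (4), put $\Gamma_j(\ell)=\sum_{h\ge0}8^{-h}g_j(2^h\varepsilon_\ell)$. Given $i$, $j$ and a gate $u$ of level $\ell$, choose $h\ge1$ with $2^{h-1}<z_{iu}+z_{ju}\le2^h$. Then $\tau_{ij}\le2^h\varepsilon_\ell$ and $2^h\le4z_{iu}z_{ju}$. By Lemma 5(b),
$$g_i(2\varepsilon_\ell)\le g_i(2^h\varepsilon_\ell)\le Cg_j(2^{h+1}\varepsilon_\ell)\le Cz_{iu}^3z_{ju}^3\,\Gamma_j(\ell).$$
By (2), it follows that $\gamma_u\le Cz_{ju}^3\Gamma_j(\ell)$ for every $j$. Using (2) again, (4) is at most
$$C4^{-m}\sum_j\sum_\ell4^\ell\,\Gamma_j(\ell)\le C4^{-m}\sum_{h\ge0}2^{-h}\sum_j\sum_{\ell\in\mathbb Z}4^\ell g_j(2^{-\ell})\le CB4^{-m}.$$
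The last inequality is Lemma 5(a). ∎

*Proof of Theorem 3.2.* Apply Lemma 5(c) with $Z=\{1/2\}$, and then Lemma 5(a). This gives $t-1\le8\sum_ig_i(1)\le CB$ for every admissible $B$. So $\mathrm{OPT}_t=\Omega(t)$, and we may choose $B\le2\,\mathrm{OPT}_t$.

Let $m^*$ be the first phase for which the term $CB4^{-m}$ of Lemma 6 is at most $(s+1)/32$. Since $B=\Omega(s+1)$, we have $4^{m^*}=O(B/(s+1))$.

A phase that ends with fewer than $t-s$ bars has $t-|D|\ge s+1$. Also $24ke^{-\Lambda}\le1/32$. By Markov's inequality, each phase $m\ge m^*$ ends in this way with conditional probability at most $1/16$. Write $\Lambda_m$ for the value of $\Lambda$ in phase $m$. Lemma 3 gives
$$\mathrm E\,T_{t-s}\le C(t-s)\sum_{m\ge1}16^{-(m-m^*)_+}\,4^m\Lambda_m=O\big((t-s)\,4^{m^*}\Lambda_{m^*}\big).$$
Finally, $\Lambda_{m^*}=O(\log(k/\delta)+\log\log(\mathrm{OPT}_t+3))$. ∎

### 3.4 Lower Bounds on Sample Complexity

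Both lower bounds concern 0/1 tables, and both use the following measure of how closely a group has been examined.

**The Radius of a Group:** At a given time, let $N_i$ be the number of samples taken from group $i$. Let $X_i$ be their sum minus $N_i\mu_i$. The *radius* $\rho_i$ is the largest value that $\max(\sqrt{N_i},|X_i|)$ has taken so far. One sample raises it by at most 1. The process $X_i$ is a martingale with variance at most $1/4$ per sample, so Doob's $L^2$ inequality gives
$$\mathrm E\rho_i^2\le2\,\mathrm EN_i.\tag{5}$$

Suppose we change the average of group $i$ to $\mu'\in[1/4,3/4]$, and let $\tau=|\mu'-\mu_i|$. The log-likelihood of its samples changes by
$$(\operatorname{logit}\mu'-\operatorname{logit}\mu_i)X_i-N_i\,\mathrm{KL}(\mu_i\Vert\mu').\tag{6}$$
Here the difference of logits has absolute value at most $\frac{16}3\tau$, and $0\le\mathrm{KL}(\mu_i\Vert\mu')\le\frac83\tau^2$.

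*Proof of Lemma 5.* Indices $i,j$ refer to groups, which the algorithm sees only through their random labels. An outcome consists of the algorithm's random seed, the labeling, and the transcript. To *swap* $i$ and $j$ is to exchange their labels while keeping the seed and the transcript.

Suppose both radii are at most $y$. By (6), a swap changes the log-probability of a transcript, given the seed and labeling, by at most $\frac{32}3y\tau_{ij}+\frac{16}3(y\tau_{ij})^2$. So the probability changes by a factor of at most $e^{16}$ if $y\tau_{ij}\le1$, and at most 2 if $y\tau_{ij}\le1/20$.

Let $R_i$ be the largest final radius among $i$ and its neighbors in the output list. If $i$ is not listed, let $R_i=\rho_i$. Define $g_i(0)=0$ and
$$g_i(\varepsilon)=\Pr[R_i\ge1/(40\varepsilon)]\qquad(\varepsilon>0).$$

*(a)* We have $\sum_iR_i^2\le3\sum_i\rho_i^2$, so (5) gives $\sum_i\mathrm ER_i^2\le6B$. Summing a geometric series gives $\sum_\ell4^\ell g_i(2^{-\ell})\le C\,\mathrm ER_i^2$.

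*(b)* Assume $i\ne j$ and $\varepsilon>0$. Let $x=1/(40\varepsilon)$, so that $x\tau_{ij}\le1/40$. We split the event $R_i\ge x$ into three cases.

- *The radius of $j$ is the first of the two to reach $x$.* Then $R_j\ge x$.
- *The radius of $i$ is the first to reach $x$.* Stop the transcript at that moment and swap. Both radii are at most $x+1$, and $(x+1)\tau_{ij}\le1$, so the probability drops by a factor of at most $e^{16}$.

  After the swap, $j$ has radius at least $x/2$. Indeed, either $N_i\ge x^2/4$, or else $|X_i|\ge x$ and recentering changes $X_i$ by only $N_i\tau_{ij}\le x/160$. For each seed and labeling the stopped transcripts are prefix-free, so their images are disjoint events.
- *Neither radius ever reaches $x$.* Then $i$ has a neighbor other than $j$ with radius at least $x$. Swap the complete outcome, losing a factor of at most 2. That neighbor keeps its radius and is now adjacent to $j$, so $R_j\ge x$.

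Altogether, $\Pr[R_i\ge x]\le(3+e^{16})\Pr[R_j\ge x/2]$.

*(c)* In a successful outcome, call an adjacent pair $i,j$ of the list *weak* if both radii are at most $1/(20\tau_{ij})$. Swapping a weak pair gives a failing outcome with at least half the probability. Its list has exactly one descent, which identifies the pair. So the map from (outcome, weak pair) to failing outcomes is injective. The expected number of weak pairs, counted on successful outcomes, is therefore at most $2\cdot\frac14=\frac12$.

We may assume $|Z|<t$. Put $d_i=\operatorname{dist}(\mu_i,Z)$. Assign each average to its nearest point of $Z$, breaking ties to the left. This assignment is monotone, so a successful list has at least $t-|Z|$ adjacent pairs that share a point.

In each such pair, one member $i$ has $d_i\ge\tau_{ij}/2>0$. If the pair is not weak, then $R_i\ge1/(20\tau_{ij})\ge1/(40d_i)$. Each group lies in at most two pairs, so
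$$2\sum_ig_i(d_i)\ge\frac34(t-|Z|)-\frac12\ge\frac14(t-|Z|).\qquad∎$$

> **Theorem 3.3 (Lower Bound for a Given Table).** *Let the averages lie in $[1/4,3/4]$, and let $Z\subset\mathbb R$ with $1\le|Z|<t$. Put $d_i=\operatorname{dist}(\mu_i,Z)$ and, when $d_i>0$, put $W_i=\sum_j\max(d_i,\tau_{ij})^{-2}$. Then*
> $$\mathrm{OPT}_t=\Omega\bigg(\frac{t-|Z|}{\sum_{i:\,d_i>0}1/W_i}\bigg).$$

*Proof.* Let $\varepsilon=\max(d_i,\tau_{ij})$. Lemma 5(b) and Markov's inequality give $g_i(d_i)\le Cg_j(2\varepsilon)\le C\varepsilon^2\,\mathrm ER_j^2$. Divide by $\varepsilon^2$ and sum over $j$ to get $g_i(d_i)W_i\le CB$. Now apply Lemma 5(c). ∎

We next show that the factor in Theorem 3.2 is necessary.

> **Theorem 3.4 (Lower Bound on the Ratio).** *There is an absolute constant $C_0$ for which the following holds. Let $0\le s\le t-2$. Put $b=1$ if $t\ge4s+2$, and $b=s+1$ otherwise. Suppose that $k/t\ge C_0b^6\ln^3(k/\delta)$.*
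>
> *For every valid algorithm $\mathcal A$ there are a 0/1 table with averages in $[1/4,3/4]$ and a valid algorithm $\mathcal A^*$ such that:*
>
> - *$\mathcal A^*$ has $\mathrm E\,T_t=O((s+1)k^4)$ under every labeling of the table;*
> - *$\mathcal A$ has $\mathrm E\,T_{t-s}=\Omega((t-s)\,k^4\log(k/t))$ on the table.*

*Proof.* We construct a random table, build $\mathcal A^*$, and then bound the cost of $\mathcal A$.

**Step 1: The table.** Let $Q=2s+1$ if $t\ge4s+2$, and $Q=1$ otherwise. Put
$$n_0=t-Qb,\qquad w=\lfloor n_0/Q\rfloor,\qquad\kappa=k/t,\qquad\beta=k^4.$$
In both cases $w\ge1$, $Qw\ge(t-s)/4$ and $Qb\le2(s+1)$.

Divide the groups as evenly as possible among $n_0$ *sites*. Site $a$ has base average $x_a=\frac14+\frac a{4t}$. Form $Q$ disjoint *blocks* of $w$ sites each; some sites may be left over. Within each site, assign *offsets* $\xi_i\in\{0,\frac1{2b},\dots,\frac{2b-2}{2b}\}$ to the groups as evenly as possible.

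A *scale* is an integer $\ell$ with $\kappa^{1/3}\le4^\ell\le\kappa^{2/3}$. There are $L=\Omega(\log\kappa)$ scales. Put $\alpha_\ell=4^{-\ell}$ and $\Delta_\ell=2^\ell/k^2$. For large $C_0$,
$$\alpha_\ell\Delta_\ell^2=1/\beta,\qquad\alpha_\ell\, b^2\ln(k/\delta)\le1,\qquad2\Delta_\ell\le1/(16t).\tag{7}$$

Independently in each block, choose one *special* site $a$ and one scale $\ell$ uniformly at random. *Plant* each group of that site independently with probability $\alpha_\ell$. A planted group has average $x_a+(1+\xi_i)\Delta_\ell$. Every other group has the base average of its site.

Call the table *typical* if, in each special site, the planted fraction of every offset class lies between $\alpha_\ell/2$ and $2\alpha_\ell$. The expected number planted in a class is at least $\kappa^{1/3}/(8b)\ge C_0^{1/3}(\ln k)/8$. By Chernoff's bound, the table is typical with probability at least $0.99$.

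**Step 2: The algorithm $\mathcal A^*$.** It knows the base averages and scales of the special sites, but no labels. It makes attempts $h=1,2,\dots$, each consisting of a search and a verification. We bound its cost on a typical table.

The search first estimates every average to within $1/(32t)$, with total failure probability at most $0.01$. This identifies each group's site and costs $O(kt^2\ln k)=O(\beta)$. The search takes any one group from each non-special site.

Consider a special site $a$ with parameters $\alpha,\Delta$. To *measure* a group is to estimate its average to within $\Delta/(8b)$, with failure probability $k^{-3}$. This identifies the average exactly, and costs $O(\beta)$ by (7). Measuring random groups of the site finds an unplanted one in $O(1)$ expected tries.

To find planted groups, repeatedly draw a random group of the site and sample it in rounds of $\lceil32/\Delta^2\rceil$ samples. Discard it if its running mean is below $x_a+\Delta/2$ after some round. Measure it if it survives $\lceil\ln k\rceil$ rounds. By Hoeffding's inequality:

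- a planted group survives with probability at least $1/2$;
- an unplanted group uses $O(1)$ expected rounds and survives with probability at most $k^{-16}\le\alpha$.

A draw therefore has expected cost $O(\Delta^{-2}+\alpha\beta)=O(\alpha\beta)$. While fewer than $b$ of the $2b-1$ offsets have been found, a draw finds a new one with probability $\Omega(\alpha)$. So $b$ distinct offsets are found at expected cost $O(b\beta)$, with $O(b)$ expected measurements.

This accounting assumes correct site assignments and measurements, which fails with probability at most $0.01+O(Qb/k^3)\le0.02$. Abort the search if it cannot proceed or exceeds $CQb\beta$ samples. For large $C$, with probability at least $0.9$ it returns $n_0+Qb=t$ groups together with their distinct averages.

The verification sorts these groups by claimed average. For each adjacent pair with claimed gap $\eta$, it takes $O(\eta^{-2}\ln(2^ht/\delta))$ fresh samples from both groups and requires an empirical gap of at least $\eta/2$. We choose the constant so that the empirical gap errs by $\eta/4$ or more with probability at most $\delta2^{-h}/t$. If every pair passes, $\mathcal A^*$ displays the list.

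A wrong list passes attempt $h$ with probability at most $\delta2^{-h}$, whatever the table. So $\mathcal A^*$ is valid. There are $Qb$ pairs within sites, each with $\eta\ge\Delta/(2b)$, and the other pairs have $\eta\ge1/(8t)$. By (7) and $t\ln(k/\delta)\le k$, verification costs $O(hQb\beta)$. On a typical table each attempt succeeds with probability at least $0.8$. Hence $\mathrm E\,T_t=O(Qb\beta)=O((s+1)\beta)$.

**Step 3: One block is expensive for $\mathcal A$.** Fix a block, and let $T^*=\lfloor c\,wL\beta\rfloor$ for a small constant $c>0$. Let $\mathcal E$ be the event that $\mathcal A$ displays two groups from one site of this block while it has taken at most $T^*$ samples from the block. We show that $\Pr[\mathcal E]\le0.11$.

Regard everything outside the block, including the samples, as part of the algorithm's random seed. Observe only the first $T^*$ samples from the block. Let $P_0$ be the resulting law when nothing in the block is planted. Let $P_{a,\ell}$ be the law when its special site is $a$ and its scale is $\ell$. By Lemma 1, $P_0(\mathcal E)\le2\delta\le0.1$.

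Fix $a$ and $\ell$, and write $\alpha=\alpha_\ell$ and $\Delta=\Delta_\ell$. For a group $i$ of site $a$, let $F_i$ be the likelihood ratio of "planted" to "unplanted" on its samples. Since planting is independent,
$$\mathrm{KL}(P_0\Vert P_{a,\ell})=-\sum_{i\in\text{site }a}\mathrm E_0\ln(1-\alpha+\alpha F_i).$$

Let $H_i$ be the event that $F_i$ ever reaches 2, and let $\bar F_i$ be $F_i$ stopped at that time. Under $P_0$, each sample multiplies $F_i$ by a factor with mean 1 that lies in $[1-8\Delta,1+8\Delta]$. Therefore
$$\bar F_i\le3,\qquad\mathrm E_0\bar F_i=1,\qquad\mathrm E_0(\bar F_i-1)^2\le C\Delta^2\,\mathrm E_0N_i.$$

We claim that
$$-\ln(1-\alpha+\alpha F_i)\le-\alpha(\bar F_i-1)+\alpha^2(\bar F_i-1)^2+4\alpha\mathbf 1_{H_i}.$$
Outside $H_i$, this is the inequality $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$. On $H_i$, the left side is at most $-\ln(1-\alpha)\le2\alpha$, and the right side is at least $2\alpha$.

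By (6), $\ln F_i\le\frac{32}3\Delta|X_i|$, so $H_i$ implies $\rho_i\ge1/(16\Delta)$. Taking expectations and using (7),
$$\mathrm{KL}(P_0\Vert P_{a,\ell})\le\frac C\beta\sum_{i\in\text{site }a}\Big(\alpha_\ell\,\mathrm E_0N_i+\Delta_\ell^{-2}\,P_0\big[16\rho_i\ge\Delta_\ell^{-1}\big]\Big).$$

Now sum over the scales. We have $\sum_\ell\alpha_\ell\le1$. The second terms sum to $O(\mathrm E_0\rho_i^2)$, because the numbers $\Delta_\ell^{-2}$ form a geometric sequence. By (5), this is $O(\mathrm E_0N_i)$. Summing over the sites of the block as well gives
$$\sum_{a,\ell}\mathrm{KL}(P_0\Vert P_{a,\ell})\le CT^*/\beta.$$
The average over the $wL$ pairs $(a,\ell)$ is at most $Cc$. By the inequalities of Pinsker and Jensen, $\Pr[\mathcal E]\le0.1+\sqrt{Cc/2}\le0.11$ for small $c$.

**Step 4: Many blocks are needed.** By Markov's inequality, with probability at least $0.56$ the event $\mathcal E$ occurs in fewer than $Q/4$ blocks. By Lemma 1 and Step 1, with probability at least $0.45$ this holds, the table is typical, and no tied pair is displayed.

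Any $t-s$ bars with distinct averages include two bars from the special site in more than $Q/2$ blocks. If $t\ge4s+2$, this is because each special site has at most two distinct averages and $t-s-n_0=s+1>Q/2$. Otherwise it is because $Q=1$ and $t-s=n_0+1$.

So on the event above, more than $Q/4$ blocks must receive more than $T^*$ samples before $t-s$ bars can be displayed. Some typical table therefore has $\Pr[T_{t-s}\ge QT^*/4]\ge0.45$. Finally, $QT^*=\Omega((t-s)\beta\log\kappa)$. ∎

> **Corollary 3.5 (Optimal Ratio).** *Let $k$ be sufficiently large, $1/k\le\delta\le1/20$ and $0\le s\le t-2$. If $t\le k^{1/8}$, or if $4s+2\le t\le k^{0.99}$, then*
> $$\mathcal R(k,t,s)=\Theta\Big(\frac{t-s}{s+1}\log k\Big).$$
> *Prospect attains this order for all such $t$ and $s$ simultaneously.*

*Proof.* Theorem 3.2 gives the upper bound. In both ranges the hypothesis of Theorem 3.4 holds and $\log(k/t)=\Omega(\log k)$. The algorithm $\mathcal A^*$ shows that the hard table has $\mathrm{OPT}_t=O((s+1)k^4)\le2^k$. ∎

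### 3.5 Discussion

**Comparison with IFocus:** Let $k$ be even, and give the average $\frac14+\frac jk$ to two groups for each $j=1,\dots,k/2$. With probability at least $1-\delta$, all confidence intervals of IFocus contain their averages. Each group then overlaps its twin forever, and IFocus displays nothing.

On the same table, Prospect displays $n$ bars after $O(n^3\log n\,\log(k/\delta))$ expected samples, for $2\le n\le k/16$. To see this, note that fewer than $2n$ points are within $1/(32n)$ of at most half of the averages. So $O(n)$ random groups contain, with probability $0.9$, a set of $2n$ groups whose averages are $1/(32n)$ apart. Estimating each drawn group to within $1/(256n)$ shows that $\mathrm{OPT}_{2n}=O(n^3\log n)$. Now apply Theorem 3.2 with $t=2n$ and $s=n$.

**The Stated Cost of the First Bars:** In [1, §6.2.2], the first $k'$ bars are said to cost $O\big(\frac{k'}\eta(\log\frac k\delta+\log\log\frac1\eta)\big)$ samples, for values in a unit range. Here $\eta$ is the smallest distance from one of the first $k'$ released groups to any other group. This is unattainable, even with $\eta^2$ in the denominator.

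Put $k-2$ groups at $1/2$ and one group at each of $1/2\pm\eta$, and let $k'=2$. Theorem 3.3 with $Z=\{1/2\}$ gives $\mathrm{OPT}_2=\Omega(k/\eta^2)$. This also rules out a bound that holds with probability $1-\delta$, since a run truncated at that bound would succeed with probability at least $1-3\delta>3/4$.

**Equal Budgets:** For $C\log k\le t\le k^{1/8}$, the ratio in Corollary 3.5 crosses 1 at $t-s=\Theta(t/\log k)$. So for the expected cost at which an informed algorithm produces $t$ bars, one can guarantee on the order of $t/\log k$ bars, and no more.

## 4. Extensions

**Finishing the Chart:** Alternate samples between Prospect and IFocus, each run with failure probability $\delta/2$. When IFocus terminates, insert the remaining bars in its order. The combination is valid and satisfies Theorem 3.2. It finishes the chart within twice the cost of that run of IFocus.

**Approximate Actual Values:** So far the heights convey only order. They can be made accurate to $2d$, with extra failure probability $\delta$, for $O(d^{-2}\log(k/\delta))$ more samples per bar.

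Estimate the new group's average to within $d$. Use the estimate as the height if it lies strictly between the heights of the two neighboring bars. Otherwise place the bar between them, within $d/k$ of the neighbor that the estimate passed.

Suppose that this is the lower neighbor $j$; the other case is symmetric. Then $\nu_i-\mu_i\le\nu_j-\mu_j+d/k$, and $\nu_i\ge\mu_i-d$. By induction, the $n$th bar has error at most $d+nd/k\le2d$.

## 5. Related Work

**Approximate Query Processing:** Online aggregation [2] refines estimates for all groups over time, and Rahman et al. [3] refine trend lines and heat maps incrementally. Macke et al. [4] use distribution-sensitive intervals with stopping conditions that include correct ordering. We know of no earlier competitive analysis of the partial results problem of [1].

**Ranking and Instance Optimality:** Active ranking [5, 6] places every item in an order or in ranked clusters. Benchmarks that hide the labels come from order-oblivious instance optimality [7], and were developed for bandits in [8, 9]. The idea of swapping two labels in Lemma 5 follows Simchowitz, Jamieson and Recht [9].

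For identifying the best arm, recent work [10, 11] matches such a benchmark up to a constant factor and an additive iterated-logarithm term. Theorem 3.4 shows that partial results behave differently: with no lag, the loss can be polynomial in $k$.

**Finding a Few Arms Among Many:** The closest formulation is that of Katz-Samuels and Jamieson [12]. They give nearly matching bounds on the time to find a given number of arms above a known threshold. In our problem there is no threshold, and the value of a group depends on the bars already displayed.

The closest algorithm is that of Thuot et al. [13]. It finds one representative of each of a known number of clusters by testing random arms sequentially against earlier representatives. Its cost is bounded in terms of the smallest gap and the smallest cluster. Our trials have the same outline. The gates, and the comparison with $\mathrm{OPT}_t$ on every table, are what we add.

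**Biased Coins:** A special site in Theorem 3.4 is a version of the most biased coin problem [14, 15]. Jamieson, Haas and Recht [15] study the trade-off between rarity and gap that our scales exploit. Splitting an adaptive lower bound into contributions from single coins also appears in Lee and Valiant [16].

## 6. Conclusions

Releasing a bar only when it separates from all other groups can be arbitrarily slower than necessary. Prospect displays $t-s$ bars within a factor $O\big(\frac{t-s}{s+1}\log\frac k\delta\big)$ of the informed cost of $t$ bars, up to an iterated logarithm. In the ranges of Corollary 3.5, no algorithm does better.

We have not determined the optimal ratio outside those ranges, in particular for $t$ close to $k$. Our constants are large, and we make no claim about performance in practice.
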